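\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\re}{\operatorname{Re}}

\title{Stateful Offline Policy Evaluation and Learning\\ under Hidden Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stateful decision problem, such as pricing with limited inventory, each arrival responds to the action offered to it but not to the state of the system. With independent arrivals, this structure reduces offline reinforcement learning to a single-timestep problem. We show that it also removes the curse of horizon when arrivals share unrecorded shocks. Suppose each trajectory is governed by one of $K$ hidden regimes, and the behavior policy takes every action with probability at least $1/\nu$. We prove that if two such models generate logs within total variation $\eta$, then under every history-dependent policy their trajectories are within $4K^2\eta^{c/(\nu\log^2\nu)}$. The bound does not involve the horizon or the system, and it needs no separation, rank, proxy or mixing condition. For stationary tabular regimes, maximum likelihood therefore finds an $\epsilon$-optimal policy from $(K/\epsilon)^{\widetilde O(\nu)}$ trajectories, times a factor nearly linear in the table size and logarithmic in the horizon. The exponent is optimal up to logarithms of $\nu$. On long trajectories the guarantee survives an unknown behavior policy that observes the hidden regime. General latent Markov decision processes, in contrast, require a sample size exponential in $K$.
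\end{abstract}

\section{Introduction}

Many sequential problems in operations consist of a simple, known system driven by a stream of individuals whose behavior is unknown. A seller knows how a purchase changes her inventory, but must learn how a price changes the chance of a purchase. Kallus and Zhou \cite{kz} call such problems \emph{stateful}. They observe that the system state does not causally affect an individual's response. They then pool logged arrivals across timesteps, estimate a single transition model, and learn a policy by backward recursion.

That argument combines the causal restriction with a statistical assumption, namely that arrivals are independent. The second is much harder to defend. Customers in one selling season share the weather, the economy and the actions of competitors, and the logs rarely record these. Kallus and Zhou themselves name unobserved weather as a violation of their model. The violation matters. Suppose one unit is in stock, and in a given season either everyone buys or no one does, with equal probability. The unit sells with probability $1/2$, while the pooled estimate converges to $1-2^{-T}$ over $T$ timesteps.

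We ask whether the causal restriction still makes offline learning easy when arrivals are dependent. General methods do not answer this. Importance sampling pays a factor of order $\nu^T$ when each action is logged with probability $1/\nu$. Modeling the shock as one of $K$ hidden regimes gives a latent Markov decision process (MDP), and these require a sample size exponential in $K$ \cite{kwon21}. Clustering the trajectories works if the regimes are well separated. But a new policy may see $\nu$ times as many responses to an action as the logs do, so it can exploit differences between regimes that no logged trajectory resolves.

Our main result, Theorem~\ref{thm:stability}, is that the law of the logs determines the law of the trajectory under every policy, with a loss that is polynomial in $K$ and independent of $T$. Maximum likelihood then learns a near-optimal history-dependent policy at sample size $(K/\epsilon)^{O(\nu\log^2\nu)}$ times the complexity of the model class (Theorem~\ref{thm:learning}). We extend this to unmodeled high-dimensional contexts and to behavior policies confounded by the regime. An exponent of order $\nu/\log\nu$ is necessary (Theorem~\ref{thm:lower}). Finally, when inventory is bounded, we give an explicit estimator whose error is independent of both $T$ and $K$ (Theorem~\ref{thm:inventory}).

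\section{Problem setup: Stateful learning with hidden regimes}\label{sec:setup}

A trajectory has $T$ timesteps. At time $t$ an individual arrives with context $X_t\in\Xx$, receives an action $A_t$ from a finite set $\Aa$ with $|\Aa|\ge2$, and gives a response $Y_t\in\Yy$. The state starts at $s_1$ and follows a known map $S_{t+1}=s'(S_t,A_t,Y_t)$. Rewards $R(S_t,A_t,S_{t+1})\in[0,1]$ are known, and are scaled so that their sum over a trajectory is at most one.

A policy $\pi$ draws $A_t$ from a distribution that may depend on $X_t$ and on all earlier contexts, actions and responses. For a trajectory $\tau=(x_t,a_t,y_t)_{t\le T}$, let $\pi(\tau)$ be the product of the $T$ action probabilities. Densities on $\Xx$ and $\Yy$ refer to fixed $\sigma$-finite measures. The letters $c,C$ denote positive absolute constants.

\paragraph{Hidden-regime structure.}
We keep the causal restriction of \cite{kz} and drop independence.

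\begin{assumption}[Exogenous regime and contexts]\label{asn:exo}
For each trajectory, a regime $\Theta\in\{1,\dots,K\}$ and the contexts $X_{1:T}$ are drawn afresh from an arbitrary joint density $f(k,x_{1:T})$. The regime is never recorded.
\end{assumption}

\begin{assumption}[Responses do not depend on the state]\label{asn:resp}
Given $\Theta$, the contexts, the past and $A_t$, the response $Y_t$ has density $\mu_{\Theta,t}(\cdot\mid X_t,A_t)$.
\end{assumption}

We call $P=(f,\mu)$ a \emph{$K$-regime model}. Under a policy $\pi$ the trajectory has density
\begin{equation}\label{eq:density}
P^\pi(\tau)=\pi(\tau)P(\tau),\qquad
P(\tau)=\sum_{k=1}^K f(k,x_{1:T})\prod_{t=1}^T\mu_{k,t}(y_t\mid x_t,a_t).
\end{equation}
Let $V_P(\pi)$ be the expected total reward. The \emph{regret} of $\hat\pi$ is $\sup_\pi V_P(\pi)-V_P(\hat\pi)$. The supremum includes policies that infer the regime as the trajectory unfolds. The data are $N$ logged trajectories $\tau^1,\dots,\tau^N$.

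\begin{assumption}[Overlap]\label{asn:overlap}
Each trajectory is logged by a policy $\pi^b$ that always gives every action probability at least $1/\nu$, where $\nu\ge2$. This policy may be unknown and may be chosen using earlier trajectories.
\end{assumption}

\paragraph{Examples of hidden regimes.}
The system is arbitrary, so the pricing, network revenue management and repositioning dynamics of \cite{kz} are all allowed. The examples below concern the arrivals.

\begin{example}[Season-level demand shocks]\label{ex:stationary}
Call a model \emph{stationary} if, given $\Theta=k$, the contexts are i.i.d.\ with some law $g_k$ and $\mu_{k,t}=\mu_k$. The case $K=1$ is the model of \cite{kz}. Call a model \emph{tabular} if $\Xx$ and $\Yy$ are finite, and then write $d=|\Xx||\Aa||\Yy|$.
\end{example}

\begin{example}[A continuum of shocks]\label{ex:continuum}
Let the regime of a stationary tabular model range over an arbitrary space. Then $P(\tau)$ depends only on how often each triple $(x,a,y)$ occurs in $\tau$, and there are at most $(T+1)^{d-1}$ such count vectors. By Carath\'eodory's theorem the model has an exact representation with $K\le(T+1)^d$ regimes.
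\end{example}

\begin{example}[Changing weather]
Suppose hidden weather takes $J$ values and changes at most $L$ times in a trajectory, according to any exogenous law. Taking the whole weather path as the regime gives $K\le J(JT)^L$.
\end{example}

\paragraph{What the assumptions allow and exclude.}
Regimes may be arbitrarily rare, arbitrarily close to one another, or impossible to identify. Because the state records past responses, it is generally correlated with the regime. Customers who react to the state, for instance by leaving a long queue, violate Assumption~\ref{asn:resp}. Assumption~\ref{asn:overlap} requires responses to be logged in every timestep, including after a stock-out. It excludes a behavior policy that sees $\Theta$; Corollary~\ref{cor:confounded} treats that case.

\section{Related work}

\paragraph{Exogenous structure.}
Besides \cite{kz}, sample complexity bounds for MDPs with exogenous inputs include \cite{wan,pla}, where the inputs are i.i.d., and \cite{sinclair,maran}, where they may be dependent but are observed. Here the inputs are dependent, and only the response to the logged action is observed.

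\paragraph{Off-policy evaluation with hidden variables.}
Without Markov structure, the variance of importance-weighted and doubly robust estimators is typically exponential in the horizon \cite{jiangli,drl}. Known ways to handle hidden variables use proxies with rank or completeness conditions \cite{tennenholtz,bennett}, mixing \cite{huwager}, or separation between regimes \cite{kausik,chen}. We use none of these. The idea that long, time-homogeneous panels control for a time-invariant confounder is familiar in econometrics \cite{panel}.

\paragraph{Latent MDPs.}
These models are the closest to ours. Kwon et al.\ prove a lower bound exponential in $K$, even with online access \cite{kwon21}, and a corresponding upper bound \cite{kwon24}. For latent bandits and reward-mixing MDPs they obtain bounds with an exponent of order $\min\{K,T\}$ by matching moments \cite{kwon22,kwon23}. Our exponent depends only on $\nu$. Since $\nu\ge|\Aa|$, their bounds can be better when there are many actions and few regimes.

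\paragraph{Population recovery.}
Lossy population recovery asks for a distribution over strings from samples with erased coordinates \cite{dvir}. Moitra and Saks \cite{ms} solved it in polynomial time using complex analysis, and the sharp exponent is in \cite{psw,dos}. De, Saks and Tang \cite{dst} treat strings corrupted by a known noise channel. We take the idea of analytic continuation from this literature. Lossy recovery corresponds to deterministic responses and a constant target policy. To allow unknown random responses we use two further ingredients, a fractional-moment bound and a randomized continuation path.

\section{Off-policy evaluation and learning via the \emph{interpolated model}}\label{sec:interp}

\textbf{Interpolated model construction.}
Fix the context sequence and omit it from the notation. Rejection sampling \cite{li} lets a target policy reuse a $1/\nu$ fraction of the logged responses. We fill the other timesteps from a reference response model $\bar\mu$. This construction is used only in the analysis.

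\begin{proposition}[Replay]\label{prop:replay}
Fix $\pi$, $\pi^b$, $\bar\mu$, and a measurable function $z:[0,1]\to[0,1]$ with $0<\int_0^1z\le1/\nu$. There is a single Markov kernel that, for every response model $\mu$, maps the logged density $\pi^b(\tau)\prod_t\mu_t(y_t\mid a_t)$ to the following density of $(\tau,\omega_{1:T})$, where $\omega_t\in[0,1]$:
\begin{equation}\label{eq:interp}
\pi(\tau)\prod_{t=1}^T\Big[z(\omega_t)\,\mu_t(y_t\mid a_t)+\big(1-z(\omega_t)\big)\,\bar\mu_t(y_t\mid a_t)\Big].
\end{equation}
\end{proposition}

The target law is the case $z\equiv1$, which replay cannot reach. We connect the two by the family
\begin{equation}\label{eq:path}
z_w(\omega)=\frac1{1+\omega w}.
\end{equation}
Large real $w$ can be replayed, $w=0$ is the target, and \eqref{eq:interp} is holomorphic in $w$ off $(-\infty,-1]$. To carry information from large $w$ to $w=0$ we need an upper bound at complex $w$. The $L^1$ norm of \eqref{eq:interp} can be exponential in $T$ there. The next inequality implies that a small fractional moment of its ratio to the reference law is at most one, for every $T$. For $\gamma\in(0,1)$ let
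\[
\Omega_\gamma=\{w\in\mathbb C:|w|<1/11\}\ \cup\ \{w\in\mathbb C:\re w>\gamma|w|\}.
\]

\begin{proposition}[Fractional moment]\label{prop:moment}
There is an absolute constant $c_0\in(0,1/3]$ with the following property. Let $\beta=c_0\gamma$, let $w\in\Omega_\gamma$, and let $\omega$ be uniform on $[0,1]$. Then $\re z_w(\omega)\ge0$, and for all $r\ge0$,
\[
\E\big|1+z_w(\omega)(r-1)\big|^\beta\ \le\ 1+\beta\,(r-1)\,\E\re z_w(\omega).
\]
\end{proposition}

The sector in $\Omega_\gamma$ is almost a half-plane when $\gamma$ is small. This is the purpose of the random variable $\omega$, and it makes the exponent below nearly $1/\nu$.

\begin{theorem}[Stability of counterfactual laws]\label{thm:stability}
Let $P$ and $Q$ be $K$-regime models, and let $\pi^b$ satisfy Assumption~\ref{asn:overlap}. For every horizon and every policy $\pi$,
\[
\TV(P^\pi,Q^\pi)\ \le\ 4K^2\,\TV\big(P^{\pi^b},Q^{\pi^b}\big)^{\alpha},
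\qquad \alpha=\frac{c}{\nu\log^2\nu}\in(0,1].
\]
\end{theorem}

\begin{remark}[Mixtures with missing data]
Take no contexts, one informative action, and a target that always plays it. Theorem~\ref{thm:stability} then bounds the distance between any two mixtures of $K$ product distributions on $\Yy^T$ in terms of their distance after each coordinate is erased with probability $1-1/\nu$.
\end{remark}

\textbf{Policy learning.}
By Theorem~\ref{thm:stability}, any $K$-regime model that fits the logs well enough can be used for planning, even if its regimes are wrong. Algorithm~\ref{alg} fits by maximum likelihood. The behavior policy factors out of \eqref{eq:density}, so propensities are not needed. We assume that the maxima are attained, as they are for tabular models.

\begin{algorithm}[t]
\caption{Hidden-Regime Policy Learning}\label{alg}
\begin{algorithmic}[1]
\State Input: trajectories $\tau^1,\dots,\tau^N$ and a class $\mathcal P$ of $K$-regime models
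\State Fit $\hat P\in\arg\max_{Q\in\mathcal P}\sum_{i=1}^N\log Q(\tau^i)$
\State \Return $\hat\pi\in\arg\max_\pi V_{\hat P}(\pi)$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\textbf{Sample complexity.}
Call a finite set $\mathcal B$ of functions a \emph{bracketing} of $\mathcal P$ if every $Q\in\mathcal P$ has some $\bar Q\in\mathcal B$ with $Q(\tau)\le\bar Q(\tau)$ for all $\tau$ and $\int\pi\bar Q\le1+1/N$ for all policies $\pi$.

\begin{theorem}[Uniform evaluation and learning]\label{thm:learning}
Suppose Assumptions~\ref{asn:exo}--\ref{asn:overlap} hold, $P\in\mathcal P$, and $\mathcal B$ is a bracketing of $\mathcal P$. Let $\Lambda=1+\log(|\mathcal B|/\delta)$. With probability at least $1-\delta$,
\[
\sup_\pi\big|V_{\hat P}(\pi)-V_P(\pi)\big|\ \le\ 4K^2\,(9\Lambda/N)^{\alpha/2},
\]
and the regret of $\hat\pi$ is at most twice this bound.
\end{theorem}

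\begin{corollary}[Stationary tabular regimes]\label{cor:tabular}
Let $\mathcal P$ be the class of all stationary tabular $K$-regime models, and let $\epsilon,\delta\in(0,1)$. If
\begin{equation}\label{eq:N}
N\ \ge\ \big(d\log(dT)+\log(1/\delta)\big)\,(2K/\epsilon)^{C\nu\log^2\nu},
\end{equation}
then with probability at least $1-\delta$ all policy values are estimated to within $\epsilon/2$ and the regret is at most $\epsilon$.
\end{corollary}

The number of system states does not appear in \eqref{eq:N}. By Example~\ref{ex:continuum}, for fixed $d$ and $\nu$ a sample size polynomial in $T/\epsilon$ suffices with no bound on the number of regimes.

\textbf{High-dimensional contexts.}
When propensities are recorded, contexts can be marginalized out, as in \cite{kz}. Let $\Phi$ be a finite class of segmentations $\varphi:\Xx\to\{1,\dots,M\}$. Let $\Pi_\Phi$ be the set of history-dependent policies that see contexts only through one $\varphi\in\Phi$. An example is a policy that compares a fixed customer score with state-dependent thresholds from a grid.

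\begin{corollary}[No model for contexts or responses]\label{cor:segments}
Suppose $P$ is stationary, $\Yy$ is finite, $\Xx$ is arbitrary, and the propensities are recorded. Put $d=M|\Aa||\Yy|$. If \eqref{eq:N} holds with $\delta/|\Phi|$ in place of $\delta$, there is a learner whose value is at least $\sup_{\pi\in\Pi_\Phi}V_P(\pi)-\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\textbf{Unobserved confounding.}
The operator who generated the logs may have known the regime and acted on it. For $T=1$ this is ordinary unobserved confounding, and policy values are not identified. A long horizon removes the difficulty.

\begin{corollary}[Behavior policies that see the regime]\label{cor:confounded}
Suppose $P$ is stationary and tabular, and every nonzero $g_k(x)$ is at least $g_{\min}$. Let the unknown behavior policy depend arbitrarily on $\Theta$ and the history, while giving each action probability at least $1/\nu$. If \eqref{eq:N} holds and
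\[
T\ \ge\ \frac{18\nu}{g_{\min}}\log\frac{2Nd}{\delta},
\]
there is a learner whose regret is at most $\epsilon$ with probability at least $1-2\delta$.
\end{corollary}

\textbf{Structural analysis: the cost of dependence.}
With independent arrivals, overlap enters the sample size as a polynomial factor. With hidden regimes it must enter the exponent.

\begin{theorem}[Lower bounds]\label{thm:lower}
In each case below there are two $K$-regime models with three actions, binary responses, a common system and a common known behavior policy, such that every learner has regret at least $\epsilon$ with probability at least $1/4$ in one of them.
\begin{enumerate}
\item[(a)] $\nu\ge3$, $K=2^{T-1}$, $\epsilon=1/2$, and $N\le\frac12K^{\log_2\nu}=\frac12\nu^{T-1}$.
\item[(b)] $\nu\ge1024$, $n=\lfloor\nu/1024\rfloor$, $M\ge2$ is an integer, $K=(n+1)^M$, $\epsilon=2^{-M-2}$, and
\[
N\le(K/\epsilon)^{c\nu/\log\nu}.
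\]
Here the models are stationary, with $M$ contexts and $T=O(M^2\nu^4)$.
\end{enumerate}
\end{theorem}

Part (a) shows that the curse of horizon returns when $K$ is unrestricted. Part (b) shows that the exponent in \eqref{eq:N} is optimal up to a factor $O(\log^3\nu)$.

\textbf{Bounded inventory with arbitrary dependence.}
The bound on $K$ can be replaced by a bound on the number of sales. Suppose rewards are earned only when the state changes, and no path from $s_1$ in the transition graph has more than $D$ state changes. Fix a target policy $\pi_t(a\mid s,x)$ and suppose propensities are recorded.

For one logged trajectory, let $\rho_t(s)$ be $\pi_t(A_t\mid s,X_t)$ divided by the propensity of $A_t$, and put $s^+=s'(s,A_t,Y_t)$. Define polynomials in $z$ by $\hat v_{T+1}=0$ and
\begin{equation}\label{eq:recursion}
\hat v_t(s)=\hat v_{t+1}(s)+z\,\rho_t(s)\big[R(s,A_t,s^+)+\hat v_{t+1}(s^+)-\hat v_{t+1}(s)\big].
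\end{equation}
For trajectory $i$, write $\hat v_1(s_1)=\sum_jU^i_jz^j$. We damp the coefficients with Poisson tails, as in the smoothed Good--Toulmin estimator \cite{osw}:
\[
\hat V=\frac1N\sum_{i=1}^N\sum_{j=0}^TU_j^i\;\pr\big(\Poi(\kappa)>j+D\big),\qquad\kappa=\frac{\log N}{\nu-1}.
\]
This takes $O(NT^2)$ arithmetic operations per system state.

\begin{theorem}[Evaluation without a bound on $K$]\label{thm:inventory}
In this setting, let Assumptions~\ref{asn:exo}--\ref{asn:overlap} hold with $\Theta$ ranging over an arbitrary space, and let $N\ge2$. For every $T$ and every $\eta\in(0,1/4]$,
\[
\Big(\E\big(\hat V-V_P(\pi)\big)^2\Big)^{1/2}\ \le\ D\,\eta^{-D-1}\,N^{-\frac{1-2\eta}{2(\nu-1)}}.
\]
\end{theorem}

The limiting exponent cannot be improved. With one unit of stock and a constant target, evaluation amounts to estimating the probability of the all-zero string under erasures. For erasure probability $1-1/\nu$ and long enough strings, accuracy $\epsilon$ in that problem requires $\epsilon^{-2(\nu-1)}$ samples up to logarithmic factors \cite{psw}.

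\section{Conclusion}

The causal structure of stateful problems remains useful when arrivals are dependent. At fixed overlap, the logs determine every counterfactual trajectory law with a loss polynomial in the number of hidden regimes and independent of the horizon. The results have three main limitations. The constants in the exponent are large, and we have not run experiments. The upper and lower exponents differ by logarithms of $\nu$. Algorithm~\ref{alg} requires fitting a mixture and planning under a hidden regime, and we make no claim about its running time.

\begin{thebibliography}{99}\small
\bibitem{bennett} A.~Bennett and N.~Kallus. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. \emph{Operations Research}, 2024.
\bibitem{chen} F.~Chen, C.~Daskalakis, N.~Golowich, and A.~Rakhlin. Near-optimal learning and planning in separated latent MDPs. \emph{COLT}, 2024.
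\bibitem{panel} V.~Chernozhukov, I.~Fern\'andez-Val, J.~Hahn, and W.~Newey. Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 2013.
\bibitem{dos} A.~De, R.~O'Donnell, and R.~Servedio. Sharp bounds for population recovery. \emph{Theory of Computing}, 2020.
\bibitem{dst} A.~De, M.~Saks, and S.~Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016.
\bibitem{dvir} Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff. Restriction access. \emph{ITCS}, 2012.
\bibitem{huwager} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 2023.
\bibitem{jiangli} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
\bibitem{drl} N.~Kallus and M.~Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR}, 2020.
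\bibitem{kz} N.~Kallus and A.~Zhou. Stateful offline contextual policy evaluation and learning. arXiv:2110.10081, 2021.
\bibitem{kausik} C.~Kausik, Y.~Lu, K.~Tan, M.~Makar, Y.~Wang, and A.~Tewari. Offline policy evaluation and optimization under confounding. \emph{AISTATS}, 2024.
\bibitem{kwon21} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. RL for latent MDPs: Regret guarantees and a lower bound. \emph{NeurIPS}, 2021.
\bibitem{kwon22} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. Tractable optimality in episodic latent MABs. \emph{NeurIPS}, 2022.
\bibitem{kwon23} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. Reward-mixing MDPs with few latent contexts are learnable. \emph{ICML}, 2023.
\bibitem{kwon24} J.~Kwon, S.~Mannor, C.~Caramanis, and Y.~Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. \emph{NeurIPS}, 2024.
\bibitem{li} L.~Li, W.~Chu, J.~Langford, and X.~Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. \emph{WSDM}, 2011.
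\bibitem{mandel} T.~Mandel, Y.-E.~Liu, E.~Brunskill, and Z.~Popovi\'c. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}, 2016.
\bibitem{maran} D.~Maran, D.~Salaorni, and M.~Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
\bibitem{ms} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{osw} A.~Orlitsky, A.~T.~Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
\bibitem{pla} C.~Pla, H.~Richard, M.~Abeille, and V.~Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
\bibitem{psw} Y.~Polyanskiy, A.~T.~Suresh, and Y.~Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
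\bibitem{sinclair} S.~R.~Sinclair et al. Hindsight learning for MDPs with exogenous inputs. \emph{ICML}, 2023.
\bibitem{tennenholtz} G.~Tennenholtz, U.~Shalit, and S.~Mannor. Off-policy evaluation in partially observable environments. \emph{AAAI}, 2020.
\bibitem{wan} J.~Wan, S.~R.~Sinclair, D.~Shah, and M.~J.~Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
\bibitem{zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.
\end{thebibliography}

\clearpage
\appendix
\paragraph{Outline of appendix.}
Appendix~\ref{apx:interp} proves the two propositions and the stability theorem. Appendix~\ref{apx:analysis} proves the sample complexity results, the lower bounds and the bounded-inventory theorem.

\section{Proofs for Section~\ref{sec:interp}}\label{apx:interp}

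\begin{proof}[Proof of Proposition~\ref{prop:replay}]
Let $\bar z=\int_0^1z$. We build the output one timestep at a time. Let $h$ be the logged history before time $t$, and $\tilde h$ the output history. With probability
\[
\bar z\,\frac{\pi_t(A_t\mid\tilde h)}{\pi^b_t(A_t\mid h)}\ \le\ \bar z\nu\ \le\ 1,
\]
copy the logged pair $(A_t,Y_t)$ and draw $\omega_t$ from the density $z/\bar z$. Otherwise draw $a\sim\pi_t(\cdot\mid\tilde h)$ and $y\sim\bar\mu_t(\cdot\mid a)$, and draw $\omega_t$ from the density $(1-z)/(1-\bar z)$. These rules do not involve $\mu$.

Given both histories, the logged pair has density $\pi^b_t(a\mid h)\mu_t(y\mid a)$. Copying therefore contributes $\pi_t(a\mid\tilde h)z(\omega)\mu_t(y\mid a)$ to the density of the output $(a,y,\omega)$, with total mass $\bar z$. The other branch contributes $\pi_t(a\mid\tilde h)(1-z(\omega))\bar\mu_t(y\mid a)$. The sum does not depend on $h$, so multiplying over $t$ gives \eqref{eq:interp}.
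\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Write $z=z_w(\omega)$ and $\xi=r-1\ge-1$. On $\Omega_\gamma$ we have $\re(1+\omega w)>0$, so $\re z>0$. By continuity we may assume $r>0$.

\smallskip\noindent\underline{Case 1}: $|w|<1/11$.
Then $|z-1|\le1/10$. Write $z=p+iq$ and $v=p\xi/2$, so that $v\ge-0.55$ and $4q^2/p^2\le4/81$. Since $2+4v+v^2\ge0.1$ for $v\ge-0.55$,
\[
(1+v)^4-|1+z\xi|^2=v^2\big(2+4v+v^2-4q^2/p^2\big)\ge0.
\]
As $2\beta\le1$, this gives $|1+z\xi|^\beta\le(1+v)^{2\beta}\le1+\beta p\xi$. Now average over $\omega$.

\smallskip\noindent\underline{Case 2}: $\rho:=|w|\ge1/11$ and $\re w>\gamma\rho$.
Put
\[
\ell=\log|1+z\xi|=\log|r+\omega w|-\log|1+\omega w|,\qquad \psi=\min\{\xi^2,|\xi|\}.
\]
We first bound the mean of $\ell$. The function $F(v)=\E\log|v+\omega w|$, $v>0$, has $F'(1)=\E\re z$ and
\[
F''(v)=-\re\int_0^1\frac{d\omega}{(v+\omega w)^2}
=-\re\frac1{v(v+w)}
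=-\frac{v+\re w}{v\,|v+w|^2}
\le-\frac{\gamma}{v(v+\rho)}.
\]
By Taylor's formula,
\[
\E\ell\le\xi\,\E\re z-\gamma\int_1^r\frac{r-v}{v(v+\rho)}\,dv.
\]
If $r\le2$, the integral is at least $\xi^2/(4(2+\rho))$. If $r>2$, its part over $[1,2]$ is at least $\xi/(4(2+\rho))$. Since $2+\rho\le23\rho$,
\begin{equation}\label{eq:drift}
\E\ell\le\xi\,\E\re z-\frac{\gamma\psi}{92\rho}.
\end{equation}

We next bound the second-order term. Since $\re w\ge0$, the derivative of $\log|v+\omega w|$ in $v$ lies between $0$ and $\sqrt2/(v+\omega\rho)$. Hence $\ell$ lies between $0$ and $\sqrt2\,\ell_0(\omega\rho)$, where $\ell_0(u)=\log\frac{r+u}{1+u}$. Using $\sqrt2\beta\le1/2$,
\[
\E\big[\ell^2e^{\beta\ell_+}\big]\le\frac2\rho\,I,\qquad
I=\int_0^\infty\ell_0(u)^2\,e^{\ell_0(u)_+/2}\,du.
\]
We check that $I\le C\psi$.
\begin{itemize}
\item If $1/2\le r\le2$, then $|\ell_0(u)|\le|\xi|/(u+1/2)$ and $\ell_0\le\log2$, so $I\le2\sqrt2\,\xi^2$.
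\item If $r<1/2$, then $\psi\ge1/4$ and $I\le\int_0^\infty\log^2(1+1/u)\,du<\infty$.
\item If $r>2$, then $0\le\ell_0(u)\le\log(1+\xi/u)$. Thus $I\le\xi\int_0^\infty\log^2(1+1/u)\sqrt{1+1/u}\,du$, and this integral is finite.
\end{itemize}
The inequality $e^u\le1+u+u^2e^{u_+}/2$ and \eqref{eq:drift} now give
\[
\E e^{\beta\ell}\le1+\beta\xi\,\E\re z-\frac{\beta\psi}{\rho}\Big(\frac\gamma{92}-C\beta\Big).
\]
Take $c_0=\min\{1/3,\,1/(92C)\}$.
\end{proof}

\paragraph{Preliminaries from potential theory.}
We use two standard facts \cite[Chapter 2]{ransford}, and count the constant $-\infty$ as subharmonic.
\begin{enumerate}
\item[(i)] Let $F\ge0$ on an open set. If $|e^g|F$ is subharmonic for every complex polynomial $g$, then $\log F$ is subharmonic.
\item[(ii)] Suppose a subharmonic function on a strip is bounded above and has $\limsup\le0$ at every finite boundary point. Then it is nonpositive.
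\end{enumerate}

\begin{lemma}[Propagation of smallness]\label{lem:slit}
Let $U\le0$ be subharmonic on $\{\re\zeta>0\}$, and suppose $U\le-L$ on $[1,\infty)$ for some $L\ge0$. Then $U(\zeta)\le-L\zeta/2$ for real $\zeta\in(0,1)$.
\end{lemma}
\begin{proof}
In this proof $\pi$ is the number. The sine maps the strip $0<\re u<\pi/2$ into the right half-plane, and maps its right edge into $[1,\infty)$. By upper semicontinuity, fact (ii) applies to $U(\sin u)+2L\re u/\pi$. Hence $U(\zeta)\le-(2L/\pi)\arcsin\zeta\le-L\zeta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
\underline{Step 1}: conditioning on contexts.
Let $m(x_{1:T})$ be the sum of the context densities under $P$ and $Q$. Fix contexts with $0<m<\infty$. Number the regimes of both models together as $k=1,\dots,2K$. Let $c_k$ be the joint density of regime $k$ and these contexts, divided by $m$, with a minus sign for the regimes of $Q$. Then $\sum_k|c_k|=1$. Put
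\[
p_k(\tau)=\prod_t\mu_{k,t}(y_t\mid a_t),\qquad
\Delta=\sum_kc_kp_k,\qquad
\|\Delta\|_\pi=\int\pi\,|\Delta|,
\]
where the integral is over actions and responses. Let $\eta=\|\Delta\|_{\pi^b}\le1$. We will show
\begin{equation}\label{eq:conditional}
\|\Delta\|_\pi\le4K^2\eta^\alpha.
\end{equation}
For any policy $\pi$, $\TV(P^\pi,Q^\pi)$ is the average of $\|\Delta\|_\pi$ under the probability density $m/2$. So the theorem follows from \eqref{eq:conditional} and Jensen's inequality.

\smallskip\noindent\underline{Step 2}: the interpolation.
Set $W=3\nu\log\nu$ and $q=1+1/\log W$. Since $W>e$, we have $1<q<2$. Choose $\gamma$ so that the sector $\{\re w>\gamma|w|\}$ has $1/q$ times the opening angle of a half-plane. By concavity of the cosine,
\[
\gamma\ge1-1/q=1/(1+\log W).
\]
Let $\beta=c_0\gamma$.

Fix a reference regime $j$. Let $\E_j$ denote expectation when $\tau$ has density $\pi p_j$ and $\omega_1,\dots,\omega_T$ are independent uniform variables, independent of $\tau$. Define
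\[
r_{k,t}=\frac{\mu_{k,t}(Y_t\mid A_t)}{\mu_{j,t}(Y_t\mid A_t)},\qquad
\Psi(w)=\sum_kc_k\prod_{t=1}^T\big(1+z_w(\omega_t)(r_{k,t}-1)\big).
\]
The ratios are finite almost surely. The function $\Psi$ is holomorphic on $\Omega_\gamma$, and $\Psi(0)=\Delta/p_j$.

\smallskip\noindent\underline{Step 3}: smallness on a ray.
For real $w\ge W$,
\[
\int_0^1z_w=\frac{\log(1+w)}w\le\frac{\log(1+W)}W\le\frac1\nu,
\]
because $1+W\le\nu^3$. Apply Proposition~\ref{prop:replay} with $\bar\mu=\mu_j$. The same kernel serves all $2K$ regimes. It therefore maps the signed density $\pi^b\Delta$ to a signed density that equals $\pi p_j\Psi(w)$ wherever $p_j>0$. Markov kernels contract the $L^1$ norm, so $\E_j|\Psi(w)|\le\eta$. By Jensen's inequality,
\begin{equation}\label{eq:ray}
\E_j|\Psi(w)|^\beta\le\eta^\beta\qquad(w\ge W).
\end{equation}

\smallskip\noindent\underline{Step 4}: boundedness on $\Omega_\gamma$.
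Given the past and $A_t$, the ratio $r_{k,t}$ has mean at most one and is independent of $\omega_t$. Since $\E\re z_w\ge0$, Proposition~\ref{prop:moment} shows that $|1+z_w(\omega_t)(r_{k,t}-1)|^\beta$ has conditional mean at most one. The product of these factors over $t$ therefore has mean at most one. Using $|u+v|^\beta\le|u|^\beta+|v|^\beta$ and $|c_k|\le1$,
\begin{equation}\label{eq:bounded}
\E_j|\Psi(w)|^\beta\le2K\qquad(w\in\Omega_\gamma).
\end{equation}

\smallskip\noindent\underline{Step 5}: continuation.
Let $U(w)=\log\big(\E_j|\Psi(w)|^\beta/(2K)\big)$. On $\Omega_\gamma$ we have $|z_w|\le11/10$, so $|\Psi|^\beta$ is dominated by the integrable variable $3^T\sum_k\prod_t(1+r_{k,t})$. Thus $\E_j|\Psi|^\beta$ is continuous. For every polynomial $g$, the function $|e^g|\,\E_j|\Psi|^\beta=\E_j|e^{g/\beta}\Psi|^\beta$ inherits the sub-mean inequality from its integrand. By fact (i), $U$ is subharmonic on $\Omega_\gamma$.

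By \eqref{eq:bounded}, $U\le0$. By \eqref{eq:ray}, $U\le-L$ on $[W,\infty)$ with $L=\beta\log(1/\eta)$; if $\eta=0$, take $L$ arbitrarily large. We apply Lemma~\ref{lem:slit} twice.

First, $\zeta=(w/W)^q$ maps the sector conformally onto the right half-plane, and maps $[W,\infty)$ onto $[1,\infty)$. For $w\in[1/22,1/11)$ we have $1>\zeta\ge22^{-2}W^{-q}=1/(484eW)$. Hence $U\le-L/(968eW)$ on this interval.

Second, $\zeta=\frac13\cdot\frac{1+11w}{1-11w}$ maps the disc $|w|<1/11$ conformally onto the right half-plane. It maps $[1/22,1/11)$ onto $[1,\infty)$, and $0$ to $1/3$. Hence $U(0)\le-L/(5808eW)$.

Since $\beta/W\ge c/(\nu\log^2\nu)$, we conclude that
\begin{equation}\label{eq:local}
\E_j|\Delta/p_j|^\beta\le2K\eta^\alpha.
\end{equation}

\smallskip\noindent\underline{Step 6}: summing over regimes.
Where $p_j=\max_kp_k>0$, we have $|\Delta|\le p_j$, and therefore $|\Delta|\le p_j|\Delta/p_j|^\beta$. Every trajectory with $\Delta\ne0$ lies in one of these $2K$ sets. Thus $\|\Delta\|_\pi\le\sum_j\E_j|\Delta/p_j|^\beta$, and \eqref{eq:local} gives \eqref{eq:conditional}.
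\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{apx:analysis}

\subsection{Sample complexity proofs}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
The first part is the standard analysis of maximum likelihood \cite{zhang}. Let $\pi^i$ be the behavior policy of trajectory $i$. For $\bar Q\in\mathcal B$ put $u_i=\int\pi^i\sqrt{\bar QP}$. This is the conditional mean of $\sqrt{\bar Q(\tau^i)/P(\tau^i)}$ given the earlier trajectories. Since $ue^{1-u}\le1$, the product
\[
\prod_{i=1}^Ne^{1-u_i}\sqrt{\bar Q(\tau^i)/P(\tau^i)}
\]
has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $e^\Lambda$ for all $\bar Q\in\mathcal B$.

Let $\bar Q$ be the bracket of $\hat P$. Then $\prod_i\bar Q(\tau^i)\ge\prod_i\hat P(\tau^i)\ge\prod_iP(\tau^i)$, so $\sum_i(1-u_i)\le\Lambda$. Choose $i$ with $1-u_i\le\Lambda/N$. For this $i$,
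\[
\int\pi^i\big(\sqrt{\bar Q}-\sqrt P\big)^2\le\frac{1+2\Lambda}N\le\frac{3\Lambda}N,
\qquad
\int\pi^i\big(\sqrt{\bar Q}+\sqrt P\big)^2\le6.
\]
By Cauchy--Schwarz, $\int\pi^i|\bar Q-P|\le\sqrt{18\Lambda/N}$. Also $\int\pi^i|\bar Q-\hat P|\le1/N$. Hence
\[
\TV\big(\hat P^{\pi^i},P^{\pi^i}\big)\le3\sqrt{\Lambda/N}.
\]
Apply Theorem~\ref{thm:stability} with $\pi^b=\pi^i$. Total rewards lie in $[0,1]$, so value differences are bounded by total variation. The regret bound follows because $\hat\pi$ maximizes $V_{\hat P}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tabular}]
A model is specified by $K$ regime probabilities and the $Kd$ numbers $g_k(x)\mu_k(y\mid x,a)$. Round each of them up to a multiple of $h=1/(2N(K+dT))$, and substitute in \eqref{eq:density}. The result is a pointwise upper bound. Under any policy its total mass is at most
\[
(1+Kh)(1+dh)^T\le e^{1/(2N)}\le1+1/N.
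\]
Thus $\log|\mathcal B|\le K(d+1)\log(1+1/h)$. By Theorem~\ref{thm:learning} it suffices that $N\ge B\Lambda$, where $B=9(8K^2/\epsilon)^{2/\alpha}$. This holds once $N\ge CB\,(Kd\log(BKdT)+\log(1/\delta))$, which is implied by \eqref{eq:N}.
\end{proof}

In the next two proofs we add a dummy action $\bot$ whose response is a fixed element of $\Yy$. It appears only in modified logs, and target policies never use it. Replacing $\nu$ by $2\nu$ or $3\nu$, and $|\Aa|$ by $|\Aa|+1$, changes only the constant in \eqref{eq:N}. Recall that $|\Aa|\le\nu$.

\begin{proof}[Proof of Corollary~\ref{cor:segments}]
Keep a logged action and its response with probability $1/(2\nu)$ divided by the recorded propensity. Otherwise replace them by $\bot$ and its response. Given the regime, the context and the past, each original action is now recorded with probability exactly $1/(2\nu)$, and $\bot$ with probability at least $1/2$.

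Replace $X_t$ by $\varphi(X_t)$. The result is a log, with overlap parameter $2\nu$, from a stationary tabular $K$-regime model $P_\varphi$. Its response probabilities in regime $k$ and segment $u$ are
\[
\E\big[\mu_k(y\mid X,a)\ \big|\ \Theta=k,\ \varphi(X)=u\big].
\]
A policy that sees contexts only through $\varphi$ has the same value in $P$ and $P_\varphi$. Apply Corollary~\ref{cor:tabular} to each $\varphi$ with confidence parameter $\delta/|\Phi|$, and return the segmentation and policy with the largest estimated value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:confounded}]
We apply queue-based replay \cite{mandel} separately within each trajectory. Keep the contexts. Draw new actions independently, taking each $a\in\Aa$ with probability $1/(3\nu)$ and $\bot$ otherwise. When the new action at context $x$ is $a\in\Aa$, assign it the earliest unused response logged for $(x,a)$ in this trajectory. Declare failure if there is none. Run Algorithm~\ref{alg} on the new logs.

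For the analysis, generate each trajectory as follows. Given $\Theta=k$, draw for each $(x,a)$ an infinite i.i.d.\ list from $\mu_k(\cdot\mid x,a)$, independently of the contexts. Let the $j$th logged occurrence of $(x,a)$ reveal the $j$th entry of its list. This produces the correct law for every behavior policy, including one that sees $\Theta$.

If the new logs read directly from these lists, they would be exactly i.i.d.\ trajectories from $P$ under the new randomization, which ignores $\Theta$. Corollary~\ref{cor:tabular} applies to those ideal logs. The actual new logs coincide with them unless a failure occurs.

Fix $k$ and $(x,a)$ with $g_k(x)>0$, and put $\lambda=Tg_k(x)/\nu$. The number of responses requested is binomial with mean $\lambda/3$. The number available stochastically dominates a binomial with mean $\lambda$. By Chernoff bounds, the first exceeds $2\lambda/3$ with probability at most $e^{-\lambda/9}$, and the second falls below $2\lambda/3$ with probability at most $e^{-\lambda/18}$. The total failure probability is therefore at most $2Nd\,e^{-Tg_{\min}/(18\nu)}\le\delta$.
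\end{proof}

\subsection{Proofs of structural analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The actions are a \emph{probe} and two \emph{guesses}, $0$ and $1$. The regime is a vector $(J_1,\dots,J_M)$ of integers. In model $\sigma\in\{0,1\}$, guess $a$ has response $1$ if $a\equiv\sigma+\sum_xJ_x\pmod2$, and response $0$ otherwise. The total reward is the response to the first guess, or zero if there is no guess. A three-state system implements this reward. The behavior policy acts independently over time, probing with probability $1/\nu$ and otherwise guessing uniformly.

The two models agree until the first guess, so $V_0(\pi)+V_1(\pi)\le1$ for every $\pi$. Suppose both optimal values are at least $1/2+\epsilon$. Then no policy has regret below $\epsilon$ in both models. If in addition the two laws of the data are within total variation $1/2$, the two success probabilities of any learner sum to at most $3/2$, which proves the claim. We verify these two conditions.

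\smallskip\noindent\underline{Part (a)}.
Let $M=T-1$, and let the $J_t$ be independent fair bits. A probe at time $t\le M$ returns $J_t$, and a probe at time $T$ returns $0$. Probing $M$ times and then guessing earns $1$. Unless the first $M$ logged actions are all probes, the correct guess is a fair bit independent of the probed bits. The laws of one logged trajectory are therefore within total variation $\nu^{-M}$.

\smallskip\noindent\underline{Part (b)}.
Let $\lambda=\nu/16$, $m=\lceil M\nu^4\rceil$ and $T=2Mm$. Contexts are i.i.d.\ uniform on $\{1,\dots,M\}$, and the $J_x$ are independent $\Bin(n,1/2)$. A probe at context $x$ draws a Poisson count with mean $\lambda(n+J_x)/m$, and responds $1$ if the count is positive.

\emph{Optimal value.} Probe $T-1$ times. With probability at least $1-Me^{-m/4}\ge1/2$, every context appears at least $m$ times. If not, guess uniformly. Otherwise, for each $x$, count the positive responses among its first $m$ probes, divide by $\lambda$, subtract $n$ and round.

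The sum of the $m$ underlying Poisson counts has mean $\lambda(n+J_x)$ and variance at most $2n\lambda$. By Chebyshev's inequality it is $\lambda/2$ or more from its mean with probability at most $8n/\lambda\le1/8$. It differs from the number of positive responses with probability at most $2n^2\lambda^2/m\le1/8$. So each parity is estimated with error probability at most $1/4$, independently over $x$. The parity of $\sum_xJ_x$ is then correct with probability at least $1/2+2^{-M-1}$. Both optimal values are at least $1/2+2^{-M-2}$.

\emph{Distance between the logs.} Condition on the contexts and actions of one trajectory, which are independent of the regime. Let $m_x$ be the number of probes at $x$, and put $\lambda_x=\lambda m_x/m$. Reveal the correct guess and the underlying Poisson counts. Given their totals by context, the counts have a law that depends on neither $\sigma$ nor the regime. The total variation between the two models is therefore at most
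\[
\prod_{x=1}^M\Big\|\,\E\big[(-1)^{J_x}\Poi\big(\lambda_x(n+J_x)\big)\big]\Big\|_1
=\prod_{x=1}^M\Big\|\Big(\tfrac12\Poi(\lambda_x)-\tfrac12\Poi(2\lambda_x)\Big)^{*n}\Big\|_1
\le\prod_{x=1}^M\lambda_x^{\,n}.
\]
Here $\Poi(\cdot)$ denotes the law and $*$ denotes convolution. The equality writes $J_x$ as a sum of $n$ fair bits. The inequality uses $\TV(\Poi(u),\Poi(2u))\le u$.

Each $m_x$ is binomial with mean $2m/\nu$. So all $\lambda_x\le1/4$, except with probability at most $Me^{-2m/(3\nu)}\le4^{-nM}$. The laws of one trajectory are thus within $2\cdot4^{-nM}$, and the claim holds for $N\le4^{nM-1}$. Finally, $K/\epsilon=4(2n+2)^M\le\nu^M$ and $nM-1\ge M\nu/4096$. Hence $4^{nM-1}\ge(K/\epsilon)^{c\nu/\log\nu}$.
\end{proof}

\subsection{Proof for bounded inventory}

\begin{proof}[Proof of Theorem~\ref{thm:inventory}]
\underline{Step 1}: the mean.
Condition on the regime and the contexts. Recursion \eqref{eq:recursion} composes $T$ random affine maps. Given the logged past, the mean of the $t$th map does not depend on that past. Taking expectations from $t=T$ downwards shows that the mean of $\hat v_1$ is $v_1$, where $v_{T+1}=0$ and
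\begin{equation}\label{eq:meanrec}
v_t(s)=(1-zq)\,v_{t+1}(s)+zq\;\E\big[R+v_{t+1}(S_{t+1})\ \big|\ S_t=s,\ S_{t+1}\ne s\big].
\end{equation}
Here $q\in[0,1]$ is the probability of leaving $s$ at time $t$, and both it and the expectation refer to one step of the target policy. At $z=1$ this is the Bellman equation. Averaging over the regime and contexts, the polynomial $v=\E\hat v_1(s_1)$ satisfies $v(1)=V_P(\pi)$.

\smallskip\noindent\underline{Step 2}: a bound independent of $T$.
Both \eqref{eq:recursion} and \eqref{eq:meanrec} have the form \eqref{eq:meanrec} with $q\in[0,L]$, for $L=\nu$ and $L=1$ respectively. Let $z=1/w$ with $\re w>L/2$, so that $b:=1-|1-Lz|>0$. By convexity, $|1-zq|\le1-bq/L$. Put
\[
\Gamma=\frac{L|z|}{b}=\frac{|w|+|w-L|}{2\re w-L},\qquad\text{so that}\qquad
1\le\Gamma\le\frac{|w|}{\re w-L/2}.
\]
Define $B_0=0$ and $B_j=\Gamma(1+B_{j-1})$. Then
\[
(1-bq/L)B_j+|z|q\,(1+B_{j-1})=B_j.
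\]
Backward induction on $t$ shows that the recursion has modulus at most $B_j$ at every state from which at most $j$ changes are possible. Its modulus at $s_1$ is therefore at most
\begin{equation}\label{eq:halfplane}
B_D\le D\,\Gamma^D\le D\Big(\frac{|w|}{\re w-L/2}\Big)^D.
\end{equation}

\smallskip\noindent\underline{Step 3}: bias and variance.
In the following display $\pi$ is the number. For a polynomial $u(z)=\sum_ju_jz^j$ and $\sigma>0$ with $\sigma\ne1$, let
\[
I_\sigma(u)=\frac1{2\pi i}\int_{\re w=\sigma}u(1/w)\,\frac{e^{\kappa(w-1)}}{w^{D+1}(w-1)}\,dw.
\]
The inverse Laplace transform of $w^{-l}/(w-1)$ at $\kappa$ is $\sum_{i\ge l}\kappa^i/i!$. So for $\sigma>1$,
\[
I_\sigma(u)=\sum_ju_j\,\pr\big(\Poi(\kappa)>j+D\big).
\]
For $0<\sigma<1$, moving the contour across the pole at $1$ gives the same sum minus $u(1)$.

Take $\sigma=L/2+\eta$. For both values of $L$ we have $\sigma\ge\eta$ and $|\sigma-1|\ge\eta$. Thus $|w||w-1|\ge\eta^2+(\operatorname{Im}w)^2$ on the contour, and any polynomial obeying \eqref{eq:halfplane} satisfies
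\[
|I_\sigma(u)|\le\tfrac12D\,\eta^{-D-1}e^{\kappa(\sigma-1)}.
\]
With $L=1$ and $u=v$, this bounds the bias of $\hat V$ by $\frac12D\eta^{-D-1}e^{-\kappa(1/2-\eta)}$.

With $L=\nu$ and $u=\hat v_1(s_1)$, it bounds the term of each trajectory by $\frac12D\eta^{-D-1}e^{\kappa(\nu/2-1+\eta)}$. These terms have the same conditional mean given the earlier trajectories, so they are uncorrelated. The standard deviation of $\hat V$ is at most $N^{-1/2}$ times this bound.

For $\kappa=\log N/(\nu-1)$, the bounds on the bias and on the standard deviation both equal $\frac12D\eta^{-D-1}N^{-(1-2\eta)/(2(\nu-1))}$. Adding them proves the theorem.
\end{proof}

\end{document}
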